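# A short convergence proof for data-proximal null-space networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-proximal null-space networks add a learned correction to a regularized solution of a linear inverse problem in Hilbert spaces, and a budget limits the effect of this correction on the data. Starting from a convergent initial method, Frikel, Göppel, and Haltmeier proved convergence for general continuous networks under approximation and calmness hypotheses, and for fixed Lipschitz networks with radial clipping and a vanishing budget. We give a short, self-contained proof of both results and of the associated rates, under the original hypotheses. For general networks, the argument remains their triangle inequality. The simplification lies in the clipped case, where a single elementary estimate replaces the calmness analysis and gives the same error constant. This estimate uses only that the clipping factor lies in $[0,1]$ and meets the budget. Convergence for a vanishing budget, without a rate, therefore extends to fixed networks that are merely continuous and to all continuous factors with these two properties.

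**Keywords.** Regularization, null-space network, data-proximal network, radial clipping, convergence analysis, convergence rates

## 1 Introduction

This paper concerns the recovery of an unknown $x_0\in X$ from data $y^\delta\in Y$ satisfying

$$\|y^\delta-Ax_0\|\le\delta. \tag{1.1}$$

Here $X$ and $Y$ are Hilbert spaces, $A\colon X\to Y$ is bounded and linear, and $\delta>0$ is the noise level. The operator may have a nontrivial null space and a non-closed range, so the data need not determine $x_0$ uniquely or stably.

### 1.1 Classical regularization and learned reconstructions

A classical method, such as spectral filtering or variational regularization, supplies continuous maps $B_\alpha\colon Y\to X$. With a suitable choice of $\alpha$, their outputs approach a selected solution as $\delta\to0$ [4, 9]. Schwab, Antholzer, and Haltmeier [10] made this selection trainable by composing $B_\alpha$ with a null-space network, whose correction lies in $\ker(A)$; see [7] for a survey. Parameter-dependent networks were studied in [11], and nonlinear forward operators in [1].

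Data-proximal null-space networks [5, 6] add a second correction in $\ker(A)^\perp$, which may change the data by at most a budget $\beta$. The principal example is radial clipping, in which the second correction is scaled down until it meets the budget.

### 1.2 Calmness and radial clipping

The convergence theory of Frikel, Göppel, and Haltmeier [5] has two layers. The first is conditional. Convergence and rates follow if the networks approach a null-space network and are sufficiently calm at the exact solutions [5, Theorems 3.8 and 3.11].

The second layer verifies these conditions for a fixed network with radial clipping [5, Lemma 3.13 and Corollary 3.14]. This is where the ill-posedness must be handled, because for non-closed range the Lipschitz constants of the clipped networks can diverge as $\beta\to0$ [5, Example 3.12]. The proof establishes an inequality for differences of clipping factors by a case distinction, and derives from it a calmness bound independent of $\beta$. It then computes the approximation error at the exact solution and inserts both results into the first layer. We know of no other treatment of this case.

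### 1.3 Contributions and outline

Theorem 3.5 contains both layers, with one proof. In the first layer, the hypotheses bound exactly the two terms of a triangle inequality. We keep this argument from [5], and claim no simplification there beyond treating convergence and rates together.

Our contribution is a direct proof of the second layer that uses neither calmness nor the first layer. We never compare the clipping factors at two inputs. The factor computed at the noisy reconstruction is treated as a number $t\in[0,1]$. Up to a small error, the clipped correction is then $t$ times one fixed vector of $\ker(A)^\perp$. On the line spanned by that vector, $A$ has a bounded inverse, so the budget controls the correction (Lemma 3.4).

The architecture, the statement of Theorem 3.5, and the ratio $\kappa$ used below are due to [5]. Splitting the error into a perturbation term and an approximation term is the standard scheme in this area; see [1, 11]. Inverting $A$ along a line is the most elementary instance of conditional stability, an idea that goes back to Tikhonov [12]; see also [2].

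Section 2 fixes the terminology. Section 3 proves the theorem and an extension to continuous networks, and Section 4 concludes.

## 2 Mathematical preliminaries

Let $P$ be the orthogonal projection onto $\ker(A)$, and let $Q=\mathrm{id}-P$. The only external facts we use concern the Moore–Penrose inverse $A^+$ [4, Chapter 2]: $A^+A=Q$, $AA^+w=w$ for $w\in\operatorname{ran}(A)$, and $A^+$ is bounded if $\operatorname{ran}(A)$ is closed.

### 2.1 Regularization methods and rates

Data $y^\delta$ are *admissible* for $z\in X$ if $\|y^\delta-Az\|\le\delta$. For a quantity in $[0,\infty]$ that depends on $(z,\delta,y^\delta)$, we use two abbreviations.

- It *vanishes at $z$* if its supremum over the admissible data tends to zero as $\delta\to0$.
- It is *$\mathcal O(\delta^p)$ on $S\subseteq X$* if there are $C,\delta_0>0$ such that it is at most $C\delta^p$ for all $z\in S$, $\delta\le\delta_0$, and admissible data.

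Parameter choice rules carry a star and are always evaluated at $(\delta,y^\delta)$. The next two definitions are those of [5].

**Definition 2.1 (Regularization method).** A *least-squares (LS) right inverse* is a map $B\colon\operatorname{ran}(A)\oplus\operatorname{ran}(A)^\perp\to X$, not necessarily linear, for which $AB(y)$ is always the orthogonal projection of $y$ onto $\overline{\operatorname{ran}(A)}$.

Let $X_0\subseteq B(\operatorname{ran}(A))$. Continuous maps $R_\gamma\colon Y\to X$, $\gamma\in\Gamma$, together with a rule $\gamma^\star\colon(0,\infty)\times Y\to\Gamma$, form a *convergent regularization method based on $B$ over $X_0$* if $\|R_{\gamma^\star}(y^\delta)-z\|$ vanishes at every $z\in X_0$.

**Definition 2.2 (Convergence and data-proximity rates).** Let $r,s\in(0,1]$ and $S\subseteq X_0$. Such a method has *convergence rate $s$ over $S$* if $\|R_{\gamma^\star}(y^\delta)-z\|=\mathcal O(\delta^s)$ on $S$. It has *data-proximity rate $r$ over $S$* if $\|AR_{\gamma^\star}(y^\delta)-y^\delta\|=\mathcal O(\delta^r)$ on $S$.

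### 2.2 Null-space networks

For any map $U\colon X\to X$, the null-space network $F=\mathrm{id}+PU$ satisfies $AF=A$. Hence $F\circ B$ is an LS right inverse whenever $B$ is, and $F(X_0)\subseteq(F\circ B)(\operatorname{ran}(A))$. Moreover, $z$ and $F(z)$ have the same admissible data. Statements over $F(S)$ can therefore be checked using $z\in S$ and the data admissible for $z$.

## 3 Data-proximal null-space networks

From now on, $((B_\alpha)_{\alpha>0},\alpha^\star)$ is a convergent, possibly nonlinear regularization method based on $B$ over $X_0$. We call it the *initial method* and write

$$x_\delta=B_{\alpha^\star}(y^\delta).$$

### 3.1 Data-proximal networks

**Definition 3.1 (Networks and post-processing [5]).** For $\theta\in\Theta$, let $U_\theta,V_\theta\colon X\to X$ be Lipschitz continuous. For $\beta>0$, let $\Phi_\beta\colon Y\to Y$ map $\operatorname{ran}(A)$ into itself, with $\Phi_\beta(0)=0$ and $\|\Phi_\beta(w)\|\le\beta$ for all $w$. The *data-proximal null-space network* with budget $\beta$ is

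$$f_{\theta,\beta}(x)=x+PU_\theta(x)+A^+\Phi_\beta(AV_\theta(x)). \tag{3.1}$$

The *post-processing* consists of the maps $R_\gamma=f_{\theta,\beta}\circ B_\alpha$, where $\gamma=(\alpha,\beta,\theta)$, and a rule $\gamma^\star=(\alpha^\star,\beta^\star,\theta^\star)$. We abbreviate $f^\star=f_{\theta^\star,\beta^\star}$, so that $R_{\gamma^\star}(y^\delta)=f^\star(x_\delta)$.

**Example 3.2 (Radial clipping).** Radial clipping is the choice $\Phi_\beta(w)=\beta w/\max\{\beta,\|w\|\}$. Since $A^+A=Q$, it gives

$$f_{\theta,\beta}(x)=x+PU_\theta(x)+t\,QV_\theta(x),\qquad t=\frac{\beta}{\max\{\beta,\|AV_\theta(x)\|\}}. \tag{3.2}$$

This network is continuous, because the denominator is continuous and at least $\beta$. The factor satisfies $0\le t\le1$ and $t\|AV_\theta(x)\|\le\beta$.

To state the hypotheses, we need two quantities.

**Definition 3.3 (Calmness constant and inversion ratio).** The *calmness constant* $c(f;z,\rho)$ of a map $f\colon X\to X$ is the least $c\in[0,\infty]$ such that $\|f(x)-f(z)\|\le c\|x-z\|$ whenever $\|x-z\|\le\rho$, with the convention $\infty\cdot0=0$; see [3].

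The *inversion ratio* of $v\in X$ is $\kappa(v)=\|Qv\|/\|Av\|$ if $Av\ne0$, and $\kappa(v)=0$ otherwise.

Since $Av=0$ implies $Qv=0$, every $v\in X$ satisfies

$$\|Qv\|=\kappa(v)\|Av\|,\qquad \kappa(v)<\infty. \tag{3.3}$$

The following lemma replaces the calmness analysis. It bounds a damped vector $tQw$ using the ratio at a reference vector $v$. The ratio at $w$, which may be arbitrarily large, does not occur.

**Lemma 3.4 (Damped corrections).** *Let $v,w\in X$ and $t\in[0,1]$ with $t\|Aw\|\le\beta$. Then*

$$\|tQw\|\le\bigl(1+\kappa(v)\|A\|\bigr)\|w-v\|+\kappa(v)\beta .$$

*Proof.* By (3.3) and two applications of the triangle inequality,

$$\|tQw\|\le\|w-v\|+\kappa(v)\,t\|Av\|\le\|w-v\|+\kappa(v)\bigl(\beta+\|A\|\,\|w-v\|\bigr).\qquad\square$$

### 3.2 Convergence analysis

Case (G) of the next theorem contains [5, Theorems 3.8 and 3.11]. Case (C), with $q=r$, contains [5, Corollary 3.14].

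**Theorem 3.5 (Convergence and convergence rates).** *Let $U\colon X\to X$ be Lipschitz continuous and $F=\mathrm{id}+PU$. Assume one of the following.*

- **(G)** General networks. *Each $f_{\theta,\beta}$ is continuous. For every $z\in X_0$ there is $\rho_z>0$ such that both $\|f^\star(z)-F(z)\|$ and $c(f^\star;z,\rho_z)\,\|x_\delta-z\|$ vanish at $z$.*
- **(C)** Fixed network with radial clipping. *We have $\Theta=\{\theta\}$, $U=U_\theta$, and $V=V_\theta$, the network is given by (3.2), and $\beta^\star$ vanishes at every $z\in X_0$.*

*Then the following hold for every $S\subseteq X_0$.*

1. *The post-processing is a convergent regularization method based on the LS right inverse $F\circ B$ over $F(X_0)$.*
2. *If the initial method has data-proximity rate $r$ over $S$ and $\beta^\star=\mathcal O(\delta^r)$ on $S$, then the post-processing has data-proximity rate $r$ over $F(S)$.*
3. *Let the initial method have convergence rate $s$ over $S$, and let $q>0$. The post-processing has convergence rate $\min\{s,q\}$ over $F(S)$, provided that*
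   - *in case (G), $\|f^\star(z)-F(z)\|=\mathcal O(\delta^q)$ and $c(f^\star;z,\rho)=\mathcal O(1)$ on $S$, for some fixed $\rho>0$;*
   - *in case (C), $\beta^\star=\mathcal O(\delta^q)$ on $S$ and $K=\sup_{z\in S}\kappa(V(z))<\infty$.*
4. *In case (C), if $\operatorname{ran}(A)$ is closed, then $K\le\|A^+\|$.*

*Proof.* In both cases, each $R_\gamma$ is a composition of continuous maps. By Section 2.2, it remains to estimate the residual and the error $\|f^\star(x_\delta)-F(z)\|$ for $z\in X_0$ and admissible data.

Applying $A$ to (3.1) gives $Af_{\theta,\beta}(x)=Ax+\Phi_\beta(AV_\theta(x))$. Thus $\|Af^\star(x_\delta)-y^\delta\|\le\|Ax_\delta-y^\delta\|+\beta^\star$, which proves (2).

In case (G), whenever $\|x_\delta-z\|\le\rho$, the triangle inequality gives

$$\|f^\star(x_\delta)-F(z)\|\le c(f^\star;z,\rho)\,\|x_\delta-z\|+\|f^\star(z)-F(z)\|. \tag{3.4}$$

In case (C), we have $f^\star(x_\delta)=F(x_\delta)+tQV(x_\delta)$, where $t$ is the clipping factor at $x_\delta$. Let $L_U,L_V$ be Lipschitz constants of $U,V$, and put $\kappa=\kappa(V(z))$. Lemma 3.4 with $w=V(x_\delta)$ and $v=V(z)$ gives

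$$\|f^\star(x_\delta)-F(z)\|\le\bigl(1+L_U+L_V(1+\kappa\|A\|)\bigr)\|x_\delta-z\|+\kappa\beta^\star. \tag{3.5}$$

The initial error $\|x_\delta-z\|$ vanishes at $z$. Hence (3.4) is available with $\rho=\rho_z$ for small $\delta$, and in each case the right-hand side of the error bound vanishes at $z$. This proves (1).

Under the assumptions of (3), the initial error is $\mathcal O(\delta^s)$ on $S$. Hence (3.4) is available with the fixed $\rho$ for small $\delta$, uniformly on $S$, and in each case the right-hand side is $\mathcal O(\delta^s+\delta^q)$ on $S$. This proves (3).

Finally, for closed range, $\|Qv\|=\|A^+Av\|\le\|A^+\|\,\|Av\|$ for all $v$, which proves (4). $\square$

**Remark 3.6 (Why calmness is not needed in case (C)).** For a constant $t\in[0,1]$, the map $F+tQV$ has Lipschitz constant at most $1+L_U+L_V$, whatever the range of $A$. The divergence in [5, Example 3.12] thus comes entirely from the dependence of $t$ on the input. The argument in [5] must control this dependence, because it passes through the value $f^\star(z)$ and so involves a second clipping factor. Estimate (3.5) goes from $f^\star(x_\delta)$ to $F(z)$ without using that value. Its constants are the same as those of the pointwise bound in [5, Remark 3.15].

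### 3.3 Continuous networks and general damping

Lemma 3.4 involves neither a Lipschitz constant nor the formula for $t$. The same proof therefore applies more widely.

**Corollary 3.7 (Convergence without calmness).** *In Definition 3.1, let $U_\theta,V_\theta$ be merely continuous. Let $\Phi_\beta(w)=\phi_\beta(\|w\|)\,w$, where $\phi_\beta\colon[0,\infty)\to[0,1]$ is continuous and $\sigma\phi_\beta(\sigma)\le\beta$ for all $\sigma\ge0$. Suppose that, for some maps $U,V\colon X\to X$, the quantities*

$$\beta^\star,\qquad\|U_{\theta^\star}(x_\delta)-U(z)\|,\qquad\|V_{\theta^\star}(x_\delta)-V(z)\|$$

*vanish at every $z\in X_0$. Then statements (1) and (2) of Theorem 3.5 hold with $F=\mathrm{id}+PU$. For constant $\theta^\star=\theta$, the last two conditions are automatic with $U=U_\theta$ and $V=V_\theta$.*

*Proof.* The networks have the form (3.2) with $t=\phi_\beta(\|AV_\theta(x)\|)$, so they are continuous. The proof of (2) is unchanged. For (1), write

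$$f^\star(x_\delta)-F(z)=(x_\delta-z)+P\bigl(U_{\theta^\star}(x_\delta)-U(z)\bigr)+t\,QV_{\theta^\star}(x_\delta).$$

The norms of the first two terms vanish at $z$ by assumption. So does the norm of the third, by Lemma 3.4 with $w=V_{\theta^\star}(x_\delta)$ and $v=V(z)$. The final assertion follows from the continuity of $U_\theta$ and $V_\theta$ at $z$. $\square$

**Example 3.8 (Infinite calmness constants).** Take $X=Y=\mathbb R$, $A=B_\alpha=\mathrm{id}$, $U_\theta=0$, and $V_\theta(x)=|x|^{1/2}$. Radial clipping gives $f_{\theta,\beta}(x)=x+\min\{|x|^{1/2},\beta\}$. Its calmness constant at $0$ is infinite for all $\beta,\rho>0$, so the calmness hypothesis of case (G) fails there. Corollary 3.7 nevertheless gives convergence for $\beta^\star=\delta$.

## 4 Conclusion

The convergence and rate results of [5] follow from two error bounds. For general networks, (3.4) restates the calmness and approximation hypotheses. For a fixed Lipschitz network with radial clipping, (3.5) follows directly from the budget and the invertibility of $A$ along one line, and the variation of the clipping factor plays no role.

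These bounds concern the reconstruction error. They do not measure the sensitivity of a network at a fixed noise level, where calmness remains a relevant quantity [8].
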